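\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\abs}{\mathrm{abs}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\lf}{\ell^{\vec f}}
\newcommand{\Lf}{L^{\vec f}}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}

\title{The Lov\'asz Hinge Is Optimal: Tight Limits on\\
Low-Dimensional Convex Surrogates for Submodular Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
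The Lov\'asz hinge is a $k$-dimensional convex surrogate for $k$ binary predictions whose errors are scored by a polymatroid.
It is inconsistent in general, and can incur almost twice the Bayes risk.
We show that no convex surrogate of tractable dimension has a better guarantee.
For every $\epsilon>0$ and all large $k$, we construct a matroid loss for which any convex surrogate and link achieving the factor $2-\epsilon$ must have dimension $\exp(k^{\gamma})$, where $\gamma=\gamma(\epsilon)>0$.
We then prove that the same phenomenon holds for every finite individual loss aggregated by label-dependent polymatroids.
The best factor achievable in dimension $\exp(k^{o(1)})$ equals the integrality gap of the Lov\'asz relaxation, and that relaxation attains it in dimension $O(k)$.
In particular, each such family of losses either has consistent polyhedral surrogates of linear dimension, or requires dimension $\exp(k^{\Omega(1)})$ even for approximate consistency.
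Finally, we compute the optimal factor for several families.
With abstention at price $\alpha$ it is $\max\{1,2\alpha\}$, so low-dimensional consistency is possible exactly when $\alpha\le 1/2$.
For one-vs-all losses on $C$ classes it is $\max\{2,C/2\}$, attained by the Lov\'asz--Softmax loss with a randomized link.
All lower bounds are unconditional.
\end{abstract}

\noindent\textbf{Keywords:} Structured Prediction, Consistency, Prediction Dimension, Submodular Functions, Abstention

\section{Introduction}

In tasks such as image segmentation, one makes $k$ individual predictions and is charged a joint cost for the set of mistakes.
This cost is often a polymatroid, meaning a normalized, increasing, submodular function.
To learn in this setting one would like a surrogate loss that is convex, is statistically consistent, and has prediction dimension polynomial in $k$.
The standard candidates are the Lov\'asz hinge \citep{yu} and its multiclass relative, the Lov\'asz--Softmax loss \citep{berman}.

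\citet{ffn} showed that the Lov\'asz hinge of a polymatroid is inconsistent unless the polymatroid is modular.
They also identified the problem that it does solve, in which one may abstain on any individual prediction at half the price of a mistake.
Their results concern one surrogate, and so leave the design question open.
Could a different convex surrogate, perhaps of dimension $k^2$ or $k^{100}$, come closer to the intended target?
Could it charge more for abstaining?
What is the best one can do with many classes?

Known lower bounds on prediction dimension \citep{ra,ffw} do not answer these questions, because they concern exact consistency.
For example, the 0-1 loss on $2^k$ labels is a polymatroid loss and needs $2^k-1$ dimensions \citep{ra}.
Such bounds can disappear once a small error is tolerated.
\citet{zhang} recently proved that exact consistency for the Jaccard loss needs $2^{k-1}$ dimensions, while regret at most $\delta$ needs only $O(k/\delta^2)$.
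One might therefore hope that every polymatroid loss has a nearly consistent surrogate of polynomial dimension.

We show that this hope fails, and determine exactly how well one can do.
We work with an arbitrary finite individual loss, which we call a \emph{template}, aggregated by polymatroids.
Each template has a Lov\'asz surrogate of dimension $O(k)$, which specializes to the two losses above.
This surrogate has a link that guarantees at most $\rho^*$ times the Bayes risk, where $\rho^*$ is its integrality gap (\S\ref{sec:upper}).
Our main result, Theorem~\ref{thm:main}, is the converse: to guarantee any factor below $\rho^*$, a convex surrogate needs dimension $\exp(k^{\Omega(1)})$.
The surrogate and link may be tailored to the loss, and need not be polyhedral, smooth, bounded, or efficiently computable.
Table~\ref{tab} lists the resulting optimal factors (\S\ref{sec:examples}).
For its first two rows, the lower bound holds for a single matroid that does not depend on the label (Theorem~\ref{thm:sym}).

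\begin{table}[t]
\centering
\begin{tabular}{lcl}
\toprule
Individual prediction ($C\ge2$ classes) & Optimal factor & Attained by\\
\midrule
A class & $2$ & Lov\'asz hinge (for $C=2$)\\
A class, or abstain at price $\alpha\in[0,1]$ & $\max\{1,2\alpha\}$ & Lov\'asz surrogate\\
A class, scored one-vs-all & $\max\{2,C/2\}$ & Lov\'asz--Softmax\\
A list of $m<C$ classes & $m+1$ & Lov\'asz surrogate\\
\bottomrule
\end{tabular}
\caption{The best multiple of the Bayes risk that convex surrogates of dimension $\exp(k^{o(1)})$ can guarantee for all polymatroids. Each factor is attained in dimension $O(k)$.}
\label{tab}
\end{table}

Results that turn integrality gaps into lower bounds have precedents in approximation algorithms.
They hold under the Unique Games Conjecture \citep{raghavendra} or in the value oracle model \citep{vondrak,evw}, and the factor $2$ is familiar from submodular vertex cover \citep{goel,iwata}.
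Oracle lower bounds, including those built from the matroids of \citet{bh}, hide a good solution inside an unknown set function.
That approach is unavailable here, since the designer of the surrogate knows the loss.
The solution must instead be hidden in the label distribution.

We do so with distributions that are hard to distinguish by statistical queries \citep{kearns}.
\citet{fpv} and \citet{fgv} used such distributions against convex relaxations with bounded range or Lipschitz constant and a gap in optimal value.
Calibration supplies none of these assumptions, so we give a direct duality argument (\S\ref{sec:hidden}).
The main new ingredient is a matroid in which a random set has almost full rank, while certain $k^{\Omega(1)}$-wise independent sets split the matroid almost into a direct sum (\S\ref{sec:matroid}).
We use it to convert any gap instance for the Lov\'asz surrogate into a hard instance for all convex surrogates (\S\ref{sec:lower}).

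Our results are worst-case over polymatroids.
Particular losses can be easier, as the Jaccard loss shows.
The exponent in our bounds also tends to zero as the factor approaches $\rho^*$, and we leave open whether dimension $2^{\Omega(k)}$ is needed for every factor below $\rho^*$.

\section{Background}

We first fix notation, then define the losses under study and the notion of approximate calibration.

\subsection{Notation}

Let $[k]=\{1,\dots,k\}$, let $\ones_S$ be the indicator of a set $S$, and let $\odot$ be the coordinatewise product.
For $x\in\reals^k$ we write $\{x>t\}=\{i\mid x_i>t\}$.
The set of distributions on a finite set $A$ is $\Delta_A$, and $\Delta_A^D$ is the subset whose probabilities are multiples of $1/D$.

Throughout, $A$ is a finite set of individual predictions and $B$ is a finite set of at least two classes.
Predictions lie in $\R=A^k$ and labels in $\Y=B^k$.
For a loss $\ell$ and $p\in\Delta_\Y$, let $\ell(r;p)=\E_{y\sim p}\ell(r,y)$ and $\ell^*(p)=\min_r\ell(r;p)$.
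For $\nu\in\Delta_\R$, we write $\ell(\nu,y)$ and $\ell(\nu;p)$ for the expectations over $r\sim\nu$.

\subsection{Submodular losses and the Lov\'asz surrogate}

A \emph{polymatroid} is an increasing set function $f$ with $f(\emptyset)=0$ and $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$.
Its \emph{Lov\'asz extension}, denoted by the corresponding capital letter, is
\[
F(x)=\int_0^\infty f(\{x>t\})\,dt,\qquad x\in\reals_+^k .
\]
We have $F(\ones_S)=f(S)$, and $F$ is a maximum of finitely many linear functions with nonnegative coefficients \citep{lovasz83,bach}.
Thus $F$ is convex, increasing, positively homogeneous, and subadditive.

\begin{definition}[Template]
A \emph{template} is a list $c=(c_1,\dots,c_J)$ of individual losses $c_j:A\times B\to[0,1]$.
Write $c_j(r,y)=(c_j(r_i,y_i))_{i\in[k]}$.
A collection $\vec f=\{f_{j,y}\}_{j\in[J],y\in\Y}$ of polymatroids on $[k]$ defines the target loss
\[
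\lf(r,y)=\sum_{j=1}^J F_{j,y}\bigl(c_j(r,y)\bigr).
\]
The collection is \emph{symmetric} if $f_{j,y}$ does not depend on $y$.
\end{definition}

The template is fixed as $k$ grows.
To obtain a surrogate, we replace each individual prediction by a distribution, as in the Lov\'asz relaxation of \citet{ce}.

\begin{definition}[Lov\'asz surrogate]
For $u\in(\Delta_A)^k$, let $e^{j,t}(u,y)\in[0,1]^k$ have $i$th entry $\Pr_{a\sim u_i}[c_j(a,y_i)>t]$.
The \emph{Lov\'asz surrogate} is
\begin{equation}\label{eq:L}
\Lf(u,y)=\sum_{j=1}^J\int_0^1 F_{j,y}\bigl(e^{j,t}(u,y)\bigr)\,dt .
\end{equation}
The \emph{integrality gap} $\rho^*=\rho^*(c)$ is the least $\rho\ge1$ such that $\min_r\lf(r;p)\le\rho\min_u\Lf(u;p)$ for all $k$, $\vec f$, and $p$.
\end{definition}

The integrand is a step function of $t$, so $\Lf$ is piecewise linear and convex on a polytope of dimension $(|A|-1)k$.
It agrees with $\lf$ when each $u_i$ is a point mass, and hence
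\begin{equation}\label{eq:relax}
\min_u\Lf(u;p)\le\min_r\lf(r;p).
\end{equation}
If each $r_i$ is a mode of $u_i$, then $\ones_{\{c_j(r,y)>t\}}\le|A|\,e^{j,t}(u,y)$.
Thus $\rho^*\le|A|$.

\subsection{Running examples}\label{sec:running}

\paragraph{Structured classification.}
Take $A=B=[C]$, $J=1$, and $c(a,b)=\ones[a\ne b]$.
The target is $f_y(\mis(r,y))$, where $\mis(r,y)=\{i\mid r_i\ne y_i\}$.
For two classes $\pm1$, the Lov\'asz hinge is
\[
L^{\vec f}_{\mathrm{hinge}}(x,y)=F_y\bigl((\ones-x\odot y)_+\bigr),\qquad x\in\reals^k.
\]
On $[-1,1]^k$ it equals $2\Lf$, under the substitution $x_i=u_i(1)-u_i(-1)$.

\paragraph{Abstention at price $\alpha$.}
Add a prediction $\bot$ with $c(\bot,b)=\alpha\in[0,1]$, and let $\abs(r)=\{i\mid r_i=\bot\}$.
The target is
\begin{equation}\label{eq:abs}
\lf_\alpha(r,y)=\alpha f_y(\mis(r,y))+(1-\alpha)f_y(\mis(r,y)\setminus\abs(r)).
\end{equation}
The binary and multiclass structured abstain problems of \citet{ffn} are $2\lf_{1/2}$.

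\paragraph{One-vs-all losses.}
Take $A=B=[C]$ and $J=C$.
Let $c_j(a,b)=1$ if exactly one of $a,b$ equals $j$, and $c_j(a,b)=0$ otherwise.
This template includes the class-averaged Jaccard loss.
Here eq.~\eqref{eq:L} is the Lov\'asz--Softmax loss of \citet{berman}, viewed as a function of the predicted probabilities.

\subsection{Approximate calibration}

A \emph{convex surrogate of dimension $d$} is a function $L:U\times\Y\to\reals_+$, where $U\subseteq\reals^d$ is nonempty and convex and each $L(\cdot,y)$ is convex.
A \emph{link} is any map $\psi:U\to\Delta_\R$.
Links may thus be randomized.

\begin{definition}[Approximate calibration]
Let $\rho\ge1$ and $\delta\ge0$.
The pair $(L,\psi)$ is \emph{$(\rho,\delta)$-calibrated} for $\ell$ if, for every $p\in\Delta_\Y$ and every sequence $(u_t)$ in $U$,
\[
L(u_t;p)\to\inf_{u}L(u;p)\quad\Longrightarrow\quad\limsup_{t\to\infty}\ell(\psi(u_t);p)\le\rho\,\ell^*(p)+\delta .
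\]
When $\delta=0$ we say \emph{$\rho$-calibrated}.
We apply the same terms to $L$ if a suitable link exists.
\end{definition}

For a deterministic link, $1$-calibration is the usual notion of calibration, which is equivalent to consistency \citep{ra}.
In general, $(\rho,\delta)$-calibration is necessary for the corresponding statistical guarantee, as one sees by taking the features to be constant.

\section{The Lov\'asz surrogate attains its integrality gap}\label{sec:upper}

The integrality gap compares optimal values for a known distribution $p$, whereas a link sees only $u$.
The minimax theorem closes this difference.
As with the links of \citet{ffn}, one link works for all polymatroids at once.

\begin{proposition}\label{prop:link}
For every template and every $k$, there is a link $\psi$ such that
\begin{equation}\label{eq:dom}
\lf(\psi(u),y)\le\rho^*\Lf(u,y)\qquad\text{for all }\vec f,\ u,\ y.
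\end{equation}
In particular, $(\Lf,\psi)$ is $\rho^*$-calibrated for $\lf$.
\end{proposition}

\begin{proof}
Fix $u$ and consider the following finite zero-sum game.
The minimizer picks $r\in\R$.
The maximizer picks $(j,y,f)$, where $f$ is a vertex of the polytope of polymatroids with $f([k])\le1$.
The payoff is
\[
F(c_j(r,y))-\rho^*\int_0^1F(e^{j,t}(u,y))\,dt,
\]
which is linear in $f$.
Given a mixed strategy $\mu$ of the maximizer, let $p$ be uniform on $\Y$ and set $f_{j,y}=|\Y|\sum_f\mu(j,y,f)f$.
The expected payoff of $r$ is then $\lf(r;p)-\rho^*\Lf(u;p)$, which is nonpositive for some $r$ by the definition of $\rho^*$.
By the minimax theorem, some $\psi(u)\in\Delta_\R$ has nonpositive payoff against every $(j,y,f)$.
Linearity extends this to all polymatroids, and summing over $j$ gives eq.~\eqref{eq:dom}.
Calibration follows from eq.~\eqref{eq:relax}.
\end{proof}

Equations~\eqref{eq:relax} and~\eqref{eq:dom} in fact give a linear bound: the target risk is at most $\rho^*$ times the sum of the Bayes risk and the surrogate regret.
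At an arbitrarily small cost the link can also be made efficient, by a discretization in the spirit of \citet{rs}.
See \S\ref{app} for the proof.

\begin{proposition}\label{prop:efficient}
Fix a template and $\epsilon>0$.
One finite linear program, independent of $k$, determines $\rho^*$ within a factor $1+\epsilon$.
Its solution yields a random map $\Delta_A\to A$ which, applied to every coordinate, is a link satisfying eq.~\eqref{eq:dom} with $(1+\epsilon)\rho^*$ in place of $\rho^*$.
\end{proposition}

\section{Dimension lower bounds from hidden distributions}\label{sec:hidden}

We now develop a tool for bounding the dimension of approximately calibrated surrogates.
The argument has two steps.
First, a $d$-dimensional convex surrogate cannot distinguish a given distribution $p_0$ from the others on a flat of codimension at most $d$.
Second, every such flat passes close to most members of a hidden family, defined as follows.

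\begin{definition}[Hidden family]
Let $p_0\in\Delta_\Y$ have support $\Y_0$, let $z$ be a random element of $\R$, and let $p_z\in\Delta_{\Y_0}$ for each value of $z$.
For $\lambda\in(0,1]$, the family $(p_z)$ is \emph{$\lambda$-hidden at $p_0$} if
\[
\E_z\bigl|\E_{p_z}\phi-\E_{p_0}\phi\bigr|\le\lambda\qquad\text{for every }\phi:\Y_0\to[-1,1].
\]
\end{definition}

The first step is the idea behind the lower bounds of \citet{ra} and \citet{ffw}.
We give a version for minimizing sequences.

\begin{lemma}\label{lem:flat}
Let $L$ be a convex surrogate of dimension $d$ that is $(\rho,\delta)$-calibrated for $\ell$, and let $p_0$ have support $\Y_0$.
There are $w:\Y_0\to\reals^d$ with $\E_{p_0}w=0$ and $\nu\in\Delta_\R$ such that $\ell(\nu;p)\le\rho\,\ell^*(p)+\delta$ for all $p$ in the flat
\[
\mathcal P_w=\{p\in\Delta_{\Y_0}\mid\E_pw=0\}.
\]
\end{lemma}

\begin{proof}
Extend each function $p_0(y)L(\cdot,y)$, $y\in\Y_0$, by $+\infty$ outside $U$.
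For proper convex functions whose domains share a relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and that infimum is attained \citep[Theorem 16.4]{rock}.
Evaluating at $0$ gives vectors $w_y$ with $\E_{p_0}w=0$ such that
\[
\inf_uL(u;p_0)=\sum_{y\in\Y_0}p_0(y)\beta_y,\qquad\beta_y:=\inf_{u\in U}\bigl(L(u,y)-\inprod{w_y}{u}\bigr).
\]
The left side is finite, so every $\beta_y$ is finite.
Let $\zeta_y(u)=L(u,y)-\inprod{w_y}{u}-\beta_y\ge0$.
For $p\in\mathcal P_w$,
\[
L(u;p)=\sum_yp(y)\beta_y+\sum_yp(y)\zeta_y(u).
\]
If $(u_t)$ is a minimizing sequence for $p_0$, then $\zeta_y(u_t)\to0$ for all $y\in\Y_0$.
It is therefore a minimizing sequence for every $p\in\mathcal P_w$.
Take $\nu$ to be any limit point of $\psi(u_t)$, where $\psi$ is the calibrated link.
\end{proof}

The difficulty in the second step is that $w$ may take values on very different scales.
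We handle this with a barycentric spanner \citep{ak} followed by a truncation.

\begin{lemma}\label{lem:tv}
Let $(p_z)$ be $\lambda$-hidden at $p_0$, and let $w:\Y_0\to\reals^d$ satisfy $\E_{p_0}w=0$.
If $t_z$ is the total variation distance from $p_z$ to $\mathcal P_w$, then $\E_zt_z\le3(d+1)\sqrt\lambda$.
\end{lemma}

\begin{proof}
By the minimax theorem, there is $\phi_z:\Y_0\to[0,1]$ with $t_z=\E_{p_z}\phi_z-\max_{q\in\mathcal P_w}\E_q\phi_z$.
By linear programming duality, this maximum is the least $a$ such that $a+\inprod{\beta}{w}\ge\phi_z$ on $\Y_0$ for some $\beta\in\reals^d$.
Let $g_z=a+\inprod{\beta}{w}$ be optimal.
Then
\[
g_z\ge\phi_z\ge0,\qquad\E_{p_0}g_z\le1,\qquad t_z=\E_{p_z}\phi_z-\E_{p_0}g_z .
\]

The finitely many functions $g_z$ span a space of dimension $m\le d+1$.
Among them choose a basis $g^1,\dots,g^m$ whose determinant has the largest absolute value.
By Cramer's rule, every $g_z$ is a combination of the $g^i$ with coefficients in $[-1,1]$.

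Let $T=\{y\in\Y_0\mid\sum_ig^i(y)\le\lambda^{-1/2}\}$.
Markov's inequality gives $p_0(T^c)\le m\sqrt\lambda$.
Since $\phi_z\le\ones_{T^c}+g_z\ones_T$ and $g_z\ge g_z\ones_T$,
\[
t_z\le p_z(T^c)+\E_{p_z}[g_z\ones_T]-\E_{p_0}[g_z\ones_T]
\le p_z(T^c)+\sum_{i=1}^m\bigl|\E_{p_z}[g^i\ones_T]-\E_{p_0}[g^i\ones_T]\bigr| .
\]
The functions $\ones_{T^c}$ and $\sqrt\lambda\,g^i\ones_T$ do not depend on $z$ and take values in $[0,1]$.
Averaging over $z$ gives $\E_zt_z\le(m\sqrt\lambda+\lambda)+m\sqrt\lambda\le3(d+1)\sqrt\lambda$.
\end{proof}

\begin{proposition}\label{prop:hidden}
Let $\ell$ take values in $[0,1]$, and let $(p_z)$ be $\lambda$-hidden at $p_0$.
If a convex surrogate of dimension $d$ is $(\rho,\delta)$-calibrated for $\ell$, then
\[
\ell^*(p_0)\le\rho\,\E_z\ell(z;p_z)+\delta+7\rho(d+1)\sqrt\lambda .
\]
\end{proposition}

\begin{proof}
Take $w$ and $\nu$ from Lemma~\ref{lem:flat}, and let $q_z\in\mathcal P_w$ be at distance $t_z$ from $p_z$.
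Then
\[
\ell(\nu;p_z)-t_z\le\ell(\nu;q_z)\le\rho\,\ell(z;q_z)+\delta\le\rho\,\ell(z;p_z)+\rho t_z+\delta .
\]
As the family is hidden, $\E_z\ell(\nu;p_z)\ge\ell(\nu;p_0)-\lambda\ge\ell^*(p_0)-\lambda$.
Average over $z$ and apply Lemma~\ref{lem:tv}.
\end{proof}

\section{A matroid with pseudorandom near-separators}\label{sec:matroid}

To apply Proposition~\ref{prop:hidden}, we need a polymatroid that is expensive on random error sets and cheap on some error sets that only look random.
For a matroid on $X$, write $\rk(S)=\mathrm{rank}(S)/\mathrm{rank}(X)$ for its normalized rank function, which is a polymatroid.
We always have $\rk(E)+\rk(X\setminus E)\ge1$, with equality when the matroid is a direct sum along $E$.
In the matroid below, this sum is close to $2$ for a uniformly random set, yet close to $1$ for sets with polynomial independence.

\begin{theorem}\label{thm:matroid}
There is an absolute constant $\Lambda\ge2$ with the following property.
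Let $h,M\ge1$ be integers, let $\eta\in(0,1)$, and put $m=\lceil\Lambda(hM/\eta)^2\rceil$.
For every sufficiently large power of two $s$, there are a matroid on a set $X$ of size $K=s^m-1$ and a random map $\theta:X\to\{0,1\}^h$ satisfying the following.
\begin{enumerate}
\item[(i)] $|S|/K\le\rk(S)\le3M|S|/K$ for all $S\subseteq X$.
\item[(ii)] If $S$ contains each element independently with probability at least $\beta$, then $\E\,\rk(S)\ge1-e^{-\beta M}$.
\item[(iii)] The values of $\theta$ at any $s$ distinct points are independent and uniform.
\item[(iv)] For every outcome of $\theta$ and every $H\subseteq\{0,1\}^h$, the set $E=\theta^{-1}(H)$ has $\rk(E)+\rk(X\setminus E)\le1+\eta$.
\end{enumerate}
\end{theorem}

The bits of $\theta$ will be dual BCH codewords, a classical source of limited independence \citep{abi}.
The matroid will come from a space of functions that barely grows when multiplied by these codewords.
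Counting dimensions in this way is an idea from the polynomial method of \citet{smolensky}.
We need a notion of degree under which the whole dual BCH code has degree one, and we construct it first.

\subsection{A degree function on exponents}

Let $\|\cdot\|$ denote the distance to the nearest integer.
For $s$ a power of two, $m\ge2$, and $K=s^m-1$, define
\[
\Phi(a)=\sum_{i=0}^{m-1}\Bigl\|\frac{s^ia}{K}\Bigr\|\quad(a\in\mathbb Z_K),\qquad\Gamma_t=\{a\in\mathbb Z_K\mid\Phi(a)\le t\}.
\]
Clearly $\Phi(0)=0$ and $\Phi(a+a')\le\Phi(a)+\Phi(a')$.

\begin{lemma}\label{lem:degree}
For all integers $j\ge0$ and $0\le a<s$, we have $\Phi(2^ja)\le1$.
\end{lemma}

\begin{proof}
As $s^m\equiv1\pmod K$, multiplication by $s$ permutes the terms of $\Phi$.
We may therefore assume $2^j\le s/2$.
The term $i=m-1$ is at most $1/2$, and the others sum to at most
\[
\frac{(s/2)(s-1)}{K}\sum_{i=0}^{m-2}s^i=\frac{s^m-s}{2K}\le\frac12 .\qedhere
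\]
\end{proof}

\begin{lemma}\label{lem:growth}
For a suitable absolute constant $\Lambda$ and $m$ as in Theorem~\ref{thm:matroid}, there is $t>0$ such that, for all sufficiently large $s$,
\[
\frac K{3M}\le|\Gamma_t|\le\frac KM\qquad\text{and}\qquad|\Gamma_{t+h}|\le(1+\eta)|\Gamma_t| .
\]
\end{lemma}

\begin{proof}
Let $a$ be uniform on $\mathbb Z_K$, and fix a nonzero vector $(n_0,\dots,n_{m-1})\in\mathbb Z^m$.
For large $s$, the integer $\sum_in_is^i$ is nonzero and smaller than $K$ in absolute value.
The corresponding Fourier coefficient of the random vector $(s^ia/K\bmod1)_{i<m}$ then vanishes.
By Weyl's criterion, this vector converges in distribution to the uniform law on $(\reals/\mathbb Z)^m$ as $s\to\infty$.
Hence $|\Gamma_t|/K\to G(t)$ for every $t$, where $G$ is the continuous distribution function of a sum of $m$ independent uniform variables on $[0,1/2]$.

By the Berry--Esseen theorem, $G(t+h)-G(t)\le\Lambda_1h/\sqrt m$ for all $t$, with $\Lambda_1\ge1$ an absolute constant.
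Take $\Lambda=16\Lambda_1^2$ and choose $t$ with $G(t)=1/(2M)$.
Then $G(t+h)-G(t)\le\eta/(4M)=(\eta/2)G(t)$, and both claims follow for large $s$.
\end{proof}

\subsection{The matroid}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Let $\mathbb F$ be the field with $s^m$ elements.
Let $X=\mathbb F\setminus\{0\}$, a cyclic group of order $K$ with generator $g$.
The functions $x\mapsto x^a$, $a\in\mathbb Z_K$, are linearly independent in $\mathbb F^X$.
For $\tau\ge0$, let $W_\tau$ be the span of those with $a\in\Gamma_\tau$.
Then $\dim W_\tau=|\Gamma_\tau|$, every $W_\tau$ contains the constants, and $W_\tau W_{\tau'}\subseteq W_{\tau+\tau'}$ under pointwise multiplication.

Take $t$ from Lemma~\ref{lem:growth}.
Define $\mathrm{rank}(S)$ to be the dimension of the restriction of $W_t$ to $S$.
This is the rank function of the matroid of the vectors $(x^a)_{a\in\Gamma_t}$, $x\in X$, whose total rank is $R=|\Gamma_t|$.
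Every window $\{g^l,\dots,g^{l+R-1}\}$ is a basis, since after scaling rows its matrix is a Vandermonde matrix in the distinct nodes $g^a$, $a\in\Gamma_t$.

For (i), averaging over the $K$ windows shows that one of them contains at least $R|S|/K$ elements of $S$, and these are independent.
Also $\rk(S)\le|S|/R\le3M|S|/K$.

For (ii), we use a standard sampling argument (cf.\ \citealp{karger}).
Since $MR\le K$, there are $M$ disjoint bases.
Reveal $S$ on these bases one at a time.
If the part of $S$ revealed so far has rank $R-q$, then the next basis contains $q$ elements that extend a maximal independent subset of that part to a basis.
Each lies in $S$ with probability at least $\beta$, so the expected deficit becomes at most $(1-\beta)q$.
After $M$ steps it is at most $e^{-\beta M}R$.

For (iii), let $P_1,\dots,P_h$ be independent uniformly random polynomials over $\mathbb F$ of degree less than $s$.
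Set $\theta_l(x)=\mathrm{Tr}(P_l(x))$, where $\mathrm{Tr}(x)=\sum_{j<m\log_2s}x^{2^j}$ is the trace onto $\mathbb F_2$.
By interpolation, the values of $P_l$ at $s$ distinct points are independent and uniform.
The trace is linear and onto, so (iii) follows.

For (iv), squaring is additive in $\mathbb F$, so each $\theta_l$ is a linear combination of monomials $x^{2^ja}$ with $0\le a<s$.
By Lemma~\ref{lem:degree}, $\theta_l\in W_1$.
Therefore
\[
\ones_E=\sum_{\tau\in H}\prod_{l=1}^h(\theta_l+\tau_l+1)\in W_h,
\]
and likewise $\ones_{X\setminus E}\in W_h$.
The spaces $\ones_EW_t$ and $\ones_{X\setminus E}W_t$ thus lie in $W_{t+h}$.
They have disjoint supports, and their dimensions are $\mathrm{rank}(E)$ and $\mathrm{rank}(X\setminus E)$.
Hence $\mathrm{rank}(E)+\mathrm{rank}(X\setminus E)\le|\Gamma_{t+h}|\le(1+\eta)R$.
\end{proof}

\section{Optimality of the Lov\'asz surrogate}\label{sec:lower}

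We now combine \S\ref{sec:hidden} and \S\ref{sec:matroid}.
For structured classification, with or without abstention, the matroid itself is a hard loss (\S\ref{sec:sym}).
For a general template, we compose it with a gap instance and let the polymatroids depend on the label (\S\ref{sec:general}).

\subsection{The symmetric case}\label{sec:sym}

\begin{theorem}\label{thm:sym}
For every $\epsilon\in(0,1)$ there is $\gamma=\Omega(\epsilon^2/\log^2(2/\epsilon))$ such that, for all sufficiently large $k$, some normalized matroid rank function $f$ on $[k]$ has the following property.
For any number of classes $C\ge2$ and any $\alpha\in[0,1]$, if
\[
\rho+2\delta\le2\alpha-\epsilon,
\]
then every convex surrogate that is $(\rho,\delta)$-calibrated for $\ell^f_\alpha$ has dimension at least $\exp(k^\gamma)$.
The same holds, with $\alpha=1$, for the loss $f(\mis(r,y))$ without abstention.
\end{theorem}

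\begin{proof}
Let $\eta=\epsilon/12$, $M=\lceil2\ln(1/\eta)\rceil$, and $\xi=\eta/(6M)$.
Apply Theorem~\ref{thm:matroid} with $h=1$ and the largest $s$ for which $K\le k$, so that $s\ge k^{1/m}/2$.
Identify $X$ with a subset of $[k]$ and set $f(S)=\rk(S\cap X)$.
Coordinates outside $X$ do not affect the loss, so we fix their values and ignore them.
We use only two classes, called $\pm1$.
Write $\ell$ for the target loss.

Let $p_0$ be uniform on $\{-1,1\}^X$.
For any prediction $r$, the set $\mis(r,y)$ contains each $x\in X$ independently with probability at least $1/2$.
By eq.~\eqref{eq:abs} and Theorem~\ref{thm:matroid}(ii),
\[
\ell^*(p_0)\ge\alpha(1-e^{-M/2})\ge\alpha-\eta .
\]

Let $z$ be uniform on $\{-1,1\}^X$, and let $p_z$ be the law of $y=z\odot\chi\odot\zeta$.
Here $\chi_x=\chi_0(-1)^{\theta(x)}$ for a uniform sign $\chi_0$, and $\zeta$ has independent entries equal to $-1$ with probability $\xi$ and to $1$ otherwise.
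The variables $\chi_0$, $\theta$, and $\zeta$ are independent.

We have $\mis(z,y)\subseteq\{\chi=-1\}\cup\{\zeta=-1\}$.
Given $\theta$, the first set is equally likely to be $\theta^{-1}(1)$ or its complement.
Parts (iv) and (i) of Theorem~\ref{thm:matroid} give
\[
\ell(z;p_z)\le\frac{1+\eta}2+3M\xi=\frac12+\eta .
\]

Next, let $\phi:\{-1,1\}^X\to[-1,1]$ have Fourier coefficients $\hat\phi(T)$.
Then
\[
\E_{p_z}\phi-\E_{p_0}\phi=\sum_{T\ne\emptyset}\hat\phi(T)\,(1-2\xi)^{|T|}\,\E\Bigl[\prod_{x\in T}\chi_x\Bigr]\prod_{x\in T}z_x .
\]
The terms with $|T|\le s$ vanish by Theorem~\ref{thm:matroid}(iii).
By Parseval's identity, the mean square of the sum over $z$ is at most $(1-2\xi)^{2s}$.
The family is thus $e^{-2\xi s}$-hidden at $p_0$.

Since $\rho\le2$ and $\rho/2+\delta\le\alpha-\epsilon/2$, Proposition~\ref{prop:hidden} yields
\[
\alpha-\eta\le\alpha-\frac\epsilon2+2\eta+14(d+1)e^{-\xi s}.
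\]
Hence $d+1\ge(\epsilon/56)e^{\xi s}$, and $d\ge\exp(k^{1/(2m)})$ for large $k$.
Finally, $m=O(\log^2(2/\epsilon)/\epsilon^2)$.
\end{proof}

In the binary case, Theorem~\ref{thm:sym} matches the Lov\'asz hinge for every combination of multiplicative and additive error.

\begin{corollary}\label{cor:hinge}
Consider structured binary classification with polymatroids bounded by $1$.
If $\rho+2\delta\ge2$, the Lov\'asz hinge with the sign link is $(\rho,\delta)$-calibrated for every $\vec f$.
If $\rho+2\delta<2$, there are symmetric $f$ for which every $(\rho,\delta)$-calibrated convex surrogate has dimension $\exp(k^{\Omega(1)})$.
\end{corollary}

\begin{proof}
Let $r=\mathrm{sign}(x)$, breaking ties arbitrarily.
Then $\ones_{\mis(r,y)}\le(\ones-x\odot y)_+$, so $\lf(r,y)\le L^{\vec f}_{\mathrm{hinge}}(x,y)$.
The hinge equals $2\lf$ on $\{-1,1\}^k$, so along a minimizing sequence the limiting target risk is at most $\min\{1,2\ell^*(p)\}$.
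This is at most $\rho\,\ell^*(p)+\delta$ when $\rho+2\delta\ge2$.
The second claim is Theorem~\ref{thm:sym}.
\end{proof}

In particular, no convex surrogate of polynomial dimension guarantees regret $0.49$ for these matroid losses, in contrast to the Jaccard loss.

\subsection{The general case}\label{sec:general}

Start with a gap instance on $n$ coordinates and a good fractional solution $u$.
We will replace each coordinate $i$ by a large cloud, and plant a prediction $z$ whose empirical distribution on that cloud is $u_i$.
The planted prediction should pay only the fractional cost.
A prediction unrelated to $z$ should pay as if it had committed to one value on each cloud.
The following construction enforces both requirements.

Take a matroid from Theorem~\ref{thm:matroid} and let $\kappa(E)=\rk(E)+\rk(X\setminus E)-1$.
This function is nonnegative and submodular, with $\kappa(\emptyset)=\kappa(X)=0$.
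For $T\subseteq[n]\times X$, write $T_i=\{x\mid(i,x)\in T\}$ and $T^x=\{i\mid(i,x)\in T\}$.
Given a polymatroid $f$ on $[n]$, define a set function on $[n]\times X$ by
\begin{equation}\label{eq:sharp}
f^\sharp(S)=\min_{T\supseteq S}\Bigl\{\frac1K\sum_{x\in X}f(T^x)+\sum_{i=1}^n\kappa(T_i)\Bigr\}.
\end{equation}
\citet{berczi} use a minimum over supersets in a similar way to couple two polymatroids.

\begin{lemma}\label{lem:sharp}
If $f([n])\le1$, then $f^\sharp$ is a polymatroid bounded by $1$.
Moreover, for all $S\subseteq[n]\times X$ and $I\subseteq[n]$,
\[
f^\sharp(S)\ge f(I)-\sum_{i\in I}\bigl(1-\rk(S_i)\bigr).
\]
\end{lemma}

\begin{proof}
The expression in braces is nonnegative and submodular in $T$.
It vanishes at $\emptyset$ and equals $f([n])$ at $[n]\times X$.
Thus $f^\sharp$ is normalized, increasing, and bounded by $1$.
If $T$ and $T'$ are optimal for $S$ and $S'$, then $T\cup T'$ and $T\cap T'$ are feasible for $S\cup S'$ and $S\cap S'$.
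Hence $f^\sharp$ is submodular.

Now let $T\supseteq S$.
We have $f(T^x)\ge f(I)$ whenever $x\in\bigcap_{i\in I}T_i$, and $f(I)\le1$.
Therefore
\[
\frac1K\sum_xf(T^x)\ge f(I)-\sum_{i\in I}\frac{|X\setminus T_i|}K .
\]
By Theorem~\ref{thm:matroid}(i), $\kappa(T_i)\ge|X\setminus T_i|/K-(1-\rk(S_i))$.
Adding these inequalities over $i\in I$, and using $\kappa\ge0$ for $i\notin I$, gives the claim.
\end{proof}

The next result converts any gap instance into a hidden family.
The planting is modeled on planted constraint satisfaction problems \citep{fpv}.

\begin{theorem}\label{thm:lift}
Fix a template.
Let $\vec f$ be a collection of polymatroids on $[n]$ bounded by $1$, let $p\in\Delta_{B^n}$, and put
\[
\sigma=\min_r\lf(r;p),\qquad v=\min_u\Lf(u;p).
\]
For every $\epsilon\in(0,1)$ there is $\gamma>0$ such that the following holds for all sufficiently large $k$.
There are a collection $\vec g$ of polymatroids on $[k]$ with $0\le\ell^{\vec g}\le1$, a distribution $p_0$, and a family $(p_z)$ that is $\exp(-k^\gamma)$-hidden at $p_0$, such that
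\[
\min_r\ell^{\vec g}(r;p_0)\ge\frac\sigma J-\epsilon
\qquad\text{and}\qquad
\ell^{\vec g}(z;p_z)\le\frac vJ+\epsilon\quad\text{for every value of }z.
\]
\end{theorem}

\begin{proof}
\textbf{Parameters.}
By continuity, we may choose $h\ge1$ and $u\in(\Delta_A)^n$ such that $\Lf(u;p)\le v+\epsilon/2$ and every $u_i(a)$ is a positive multiple of $2^{-h}$.
Let $\eta=\epsilon/(2n)$ and $M=\lceil n|A|\ln(1/\eta)\rceil$.
Apply Theorem~\ref{thm:matroid} with the largest $s$ for which $K^5\le k$, so that $s\ge k^{1/(5m)}/2$.
Identify $\{0,1\}^h$ with $\{0,\dots,2^h-1\}$, and let $N=2^{3h+1}K^4$.

\medskip\noindent\textbf{The loss.}
Identify $nN$ of the $k$ coordinates with $V=[n]\times[N]$, and call $V_i=\{i\}\times[N]$ the $i$th cloud.
Consider triples $\omega=(j,y,\pi)$ with $j\in[J]$, $y\in B^n$, and $\pi:X\to V$.
We identify $\omega$ with the label in $B^k$ that equals $y_i$ throughout $V_i$ and encodes $(j,\pi)$ on the remaining coordinates by a fixed injection.
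There is room for this when $k$ is large, as $nN+\lceil\log_2(J(nN)^K)\rceil\le K^5$.
For $\omega=(j,y,\pi)$, define
\[
g_{j,\omega}(S)=f_{j,y}^\sharp\bigl(\{(i,x)\mid\pi(x)\in S\cap V_i\}\bigr).
\]
Set all other members of $\vec g$ to zero.
The inner map preserves unions, intersections, and $\emptyset$, so $g_{j,\omega}$ is a polymatroid.
For $r\in A^k$,
\begin{equation}\label{eq:lifted}
\ell^{\vec g}(r,\omega)=\int_0^1f_{j,y}^\sharp(S(t))\,dt,\qquad
S(t)=\{(i,x)\mid\pi(x)\in V_i,\ c_j(r_{\pi(x)},y_i)>t\}.
\end{equation}
In particular $0\le\ell^{\vec g}\le1$.

\medskip\noindent\textbf{Every prediction is expensive under $p_0$.}
Under $p_0$, draw $j$ uniformly, $y\sim p$, and each $\pi(x)$ uniformly from $V$, all independently.
Fix $r\in A^k$, and let $a_i$ be a most frequent value of $r$ on $V_i$.
The set
\[
X_i=\{x\mid\pi(x)\in V_i,\ r_{\pi(x)}=a_i\}
\]
contains each $x$ independently with probability at least $1/(n|A|)$.
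By Theorem~\ref{thm:matroid}(ii), $\E\,\rk(X_i)\ge1-\eta$.

For each $i$ in $I_t=\{i\mid c_j(a_i,y_i)>t\}$, we have $S(t)_i\supseteq X_i$.
Applying Lemma~\ref{lem:sharp} with $I=I_t$ and integrating over $t$,
\[
\ell^{\vec g}(r,\omega)\ge F_{j,y}(c_j(a,y))-\sum_{i=1}^n\bigl(1-\rk(X_i)\bigr).
\]
The vector $a\in A^n$ depends only on $r$.
Hence $\ell^{\vec g}(r;p_0)\ge\lf(a;p)/J-n\eta\ge\sigma/J-\epsilon$.

\medskip\noindent\textbf{The prediction $z$ is cheap under $p_z$.}
Let $z$ be uniform among assignments that take each value $a$ exactly $Nu_i(a)$ times on each cloud $V_i$, with fixed values outside $V$.
Given $(j,y)$, list the elements of $A$ in nonincreasing order of $c_j(\cdot,y_i)$, repeating each $a$ exactly $2^hu_i(a)$ times.
Let $q_i(\tau)$ be entry $\tau\in\{0,\dots,2^h-1\}$ of this list.
Then $q_i(\tau)\sim u_i$ for uniform $\tau$, and
\begin{equation}\label{eq:quantile}
c_j(q_i(\tau),y_i)>t\iff e^{j,t}(u,y)_i>2^{-h}\tau .
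\end{equation}

Under $p_z$, draw $j$ and $y$ as before, and draw $\theta$ independently.
Then, independently for each $x$, pick $i\in[n]$ uniformly and let $\pi(x)$ be uniform among the coordinates of $V_i$ at which $z$ equals $q_i(\theta(x))$.
The support of $p_z$ lies in that of $p_0$.

With $r=z$, the set $S(t)$ in eq.~\eqref{eq:lifted} is contained in
\[
T=\{(i,x)\mid c_j(q_i(\theta(x)),y_i)>t\}.
\]
Each $T_i$ is a preimage under $\theta$, so $\kappa(T_i)\le\eta$ by Theorem~\ref{thm:matroid}(iv).
Each $\theta(x)$ is uniform, and the entries of $e^{j,t}(u,y)$ are multiples of $2^{-h}$.
Thus eq.~\eqref{eq:quantile} gives $\E_\theta f_{j,y}(T^x)=F_{j,y}(e^{j,t}(u,y))$.
Using $T$ in eq.~\eqref{eq:sharp}, integrating over $t$, and averaging over $(j,y)$, we obtain
\[
\ell^{\vec g}(z;p_z)\le\Lf(u;p)/J+n\eta\le v/J+\epsilon .
\]

\medskip\noindent\textbf{The family is hidden.}
Given $(j,y)$ and $\theta(x)=\tau$, the density of $\pi(x)$ under $p_z$ relative to the uniform distribution on $V$ is
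\[
G_z(\tau;i,l)=\frac{\ones[z_{(i,l)}=q_i(\tau)]}{u_i(q_i(\tau))}\in[0,2^h].
\]
Its average over $(i,l)$ is $1$ for each $\tau$, and its average over $\tau$ is $1$ for each $(i,l)$.
The density of $p_z$ relative to $p_0$ is $D_z(j,y,\pi)=\E_\theta\prod_xG_z(\theta(x);\pi(x))\le2^{hK}$.
Let $z'$ and $\theta'$ be independent copies of $z$ and $\theta$.
With inner products in $L^2(p_0)$,
\begin{equation}\label{eq:corr}
\inprod{D_z}{D_{z'}}=\E_{j,y,\theta,\theta'}\prod_{x\in X}\bigl(1+\Xi(\theta(x),\theta'(x))\bigr),
\end{equation}
where
\[
\Xi(\tau,\tau')=\frac1{nN}\sum_{(i,l)\in V}G_z(\tau;i,l)\,G_{z'}(\tau';i,l)-1 .
\]
By the two averaging identities, $\Xi(\cdot,\tau')$ has mean zero for every $\tau'$.

Let $N_i(a,a')$ count the coordinates of $V_i$ at which $(z,z')=(a,a')$.
Call $(z,z')$ \emph{typical} if
\[
\Bigl|\frac{N_i(a,a')}{Nu_i(a)u_i(a')}-1\Bigr|\le\frac1{2K}\qquad\text{for all }i,a,a'.
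\]
For a typical pair, $|\Xi|\le1/(2K)$.
Expand the product in eq.~\eqref{eq:corr} over subsets of $X$.
By Theorem~\ref{thm:matroid}(iii), nonempty subsets of size at most $s$ contribute zero.
Therefore
\[
|\inprod{D_z}{D_{z'}}-1|\le\sum_{l>s}\binom Kl(2K)^{-l}\le2^{-s}.
\]

Given $z$, the ratio $N_i(a,a')/(Nu_i(a))$ is the average of at least $2^{-h}N$ draws without replacement from a $0$-$1$ population of mean $u_i(a')\ge2^{-h}$.
By the inequality of \citet{hoeffding}, which holds without replacement, the pair is atypical with probability at most
\[
2n|A|^2\exp\bigl(-2\cdot2^{-h}N\cdot(2^{-h}/2K)^2\bigr)=2n|A|^2e^{-K^2}.
\]
As $s\le K$, for large $k$ we get
\[
\E_{z,z'}|\inprod{D_z}{D_{z'}}-1|\le2^{-s}+2n|A|^2e^{-K^2}2^{hK}\le2^{1-s}.
\]

Finally, let $|\phi|\le1$, and let $\varsigma_z$ be the sign of $\E_{p_z}\phi-\E_{p_0}\phi=\inprod{D_z-1}\phi$.
By the Cauchy--Schwarz inequality,
\[
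\E_z|\inprod{D_z-1}\phi|
=\inprod{\E_z[\varsigma_z(D_z-1)]}\phi
\le\bigl(\E_{z,z'}|\inprod{D_z}{D_{z'}}-1|\bigr)^{1/2}
\le2^{(1-s)/2}.
\]
This is at most $\exp(-k^\gamma)$ for $\gamma=1/(6m)$ and large $k$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Fix any template, with integrality gap $\rho^*$.
\begin{enumerate}
\item[(i)] For every $k$ and $\vec f$, the Lov\'asz surrogate, of dimension $(|A|-1)k$, is $\rho^*$-calibrated for $\lf$.
\item[(ii)] For every $1\le\rho<\rho^*$ there are $\gamma,\delta>0$ such that the following holds for all sufficiently large $k$.
For some collection $\vec g$ of polymatroids on $[k]$ with $0\le\ell^{\vec g}\le1$, every convex surrogate that is $(\rho,\delta)$-calibrated for $\ell^{\vec g}$ has dimension at least $\exp(k^\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:link}.
For (ii), the definition of $\rho^*$ gives an instance with $\sigma>\rho v$, in the notation of Theorem~\ref{thm:lift}.
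Rescale it so that its polymatroids are bounded by $1$.
Let $\delta=(\sigma-\rho v)/(4J)$, and apply Theorem~\ref{thm:lift} with $\epsilon=\delta/(1+\rho)$ to obtain an exponent $\gamma'>0$.
Proposition~\ref{prop:hidden} gives
\[
\frac\sigma J-\epsilon\le\rho\Bigl(\frac vJ+\epsilon\Bigr)+\delta+7\rho(d+1)\exp(-k^{\gamma'}/2).
\]
Thus $7\rho(d+1)\ge2\delta\exp(k^{\gamma'}/2)$, and the claim holds with $\gamma=\gamma'/2$.
\end{proof}

As a consequence, the Lov\'asz surrogate decides whether convexity, consistency, and low dimension can be achieved together.
The proof, in \S\ref{app}, removes the constrained domain and the randomness of the link.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
If $\rho^*=1$, then every $\lf$ has a calibrated polyhedral surrogate on $\reals^{(|A|-1)k}$ with a deterministic link.
If $\rho^*>1$, then there are losses $\lf$ for which every calibrated convex surrogate has dimension $\exp(k^{\Omega(1)})$.
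\end{corollary}

\section{Abstention and multiclass structured prediction}\label{sec:examples}

Theorem~\ref{thm:main} reduces a question about all convex surrogates to the computation of one integrality gap.
We now carry out this computation for the templates in Table~\ref{tab}.
Several lower bounds use the polymatroid $f^{\text{0-1}}(S)=\ones[S\ne\emptyset]$, whose Lov\'asz extension is $\max_ix_i$.

\subsection{The price of abstention}

\citet{rta} gave a low-dimensional surrogate for multiclass classification with abstention price at most $1/2$.
\citet{ffn} found the price $1/2$ again in the structured setting.
The next result shows that this value is a threshold of the problem itself.
Its case $\alpha=1/2$ parallels their consistency results.

\begin{proposition}\label{prop:abstain}
For every $C\ge2$, abstention at price $\alpha\in[0,1]$ has $\rho^*=\max\{1,2\alpha\}$.
\end{proposition}

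\begin{proof}
For the lower bound, take $f^{\text{0-1}}$, with $p$ uniform on $\{1,2\}^k$ and each $u_i$ uniform on $\{1,2\}$.
Then $L^f(u;p)=1/2$, while every prediction has risk at least $\alpha(1-2^{-k})$.

For the upper bound, fix $u$.
Let $a_i$ be a most probable class under $u_i$, and let $t_i=(u_i(a_i)-u_i([C]\setminus\{a_i\}))_+$.
Draw one uniform $\tau\in[0,1]$.
Predict $r_i=a_i$ if $t_i>\tau$, and abstain otherwise.

Fix $y$ and write $f=f_y$.
Let $x_i=1-u_i(y_i)$ and $x'_i=u_i([C]\setminus\{y_i\})$.
Then $x'\le x$ and $\Lf(u,y)=\alpha F(x)+(1-\alpha)F(x')$.
The expected target loss is $\alpha Z+(1-\alpha)Z'$, where
\[
Z=\E f(\mis(r,y)),\qquad Z'=\E f(\mis(r,y)\setminus\abs(r)).
\]

Put $e_i=1-t_i$ if $a_i=y_i$, and $e_i=1+t_i$ otherwise.
For almost every $\tau$ we have $\mis(r,y)=\{e>1-\tau\}$ and $\mis(r,y)\setminus\abs(r)=\{e>1+\tau\}$.
Hence $Z+Z'=F(e)$ and $Z'=F((e-\ones)_+)$.
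If $a_i=y_i$, then $t_i\ge u_i(y_i)-x'_i$.
Otherwise $t_i\le u_i(a_i)-u_i(y_i)\le x'_i-u_i(y_i)$.
In both cases $e_i\le x_i+x'_i$ and $(e_i-1)_+\le x'_i$, so
\[
Z+Z'\le F(x)+F(x'),\qquad Z'\le F(x').
\]
If $\alpha\le1/2$, the expected loss is $\alpha(Z+Z')+(1-2\alpha)Z'\le\Lf(u,y)$.
If $\alpha\ge1/2$, it is at most $\alpha(F(x)+F(x'))\le2\alpha\Lf(u,y)$, since $F(x')\le F(x)$.
\end{proof}

\subsection{Lists of classes}

Let $A$ consist of the $m$-element subsets of $B=[C]$, where $1\le m<C$, and let $c(a,b)=\ones[b\notin a]$.
The case $m=1$ is structured classification.

\begin{proposition}\label{prop:lists}
This template has $\rho^*=m+1$.
\end{proposition}

\begin{proof}
On coordinate $i$, predict the $m$ classes most likely to belong to $a\sim u_i$.
These inclusion probabilities sum to $m$, so an omitted class has inclusion probability at most $m/(m+1)$.
Thus $c(r,y)\le(m+1)e^{1,t}(u,y)$ for $0\le t<1$, giving $\rho^*\le m+1$.

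Conversely, take $f^{\text{0-1}}$, with $p$ uniform on $[m+1]^k$ and each $u_i$ uniform on the $m$-element subsets of $[m+1]$.
Then $L^f(u;p)=1/(m+1)$, while every prediction has risk at least $1-(m/(m+1))^k$.
\end{proof}

\subsection{One-vs-all losses}

\citet{ffn} ask whether the Lov\'asz hinge can be made consistent for a one-vs-all target in which each individual prediction is a class or an abstention.
Up to scaling, their candidate target is the one-vs-all template with an added prediction $\bot$ and $c_j(\bot,b)=1/2$ for all $j,b$.
We treat the templates with and without $\bot$ together.

The constant $C/2$, and the correlated thresholds that achieve it, go back to vertex cover in $C$-partite hypergraphs \citep{lovasz75,ahk}.
\citet{mizutani} extended them to monotone submodular cost allocation.
We adapt these arguments to account for false negatives and abstentions.

\begin{proposition}\label{prop:ova}
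The one-vs-all template has $\rho^*=\max\{2,C/2\}$.
With the added prediction $\bot$, it has $\rho^*\ge C/2$.
\end{proposition}

\begin{proof}
\textbf{Upper bound.}
There are variables $U_1,\dots,U_C$, each uniform on $[0,1]$, whose sum is always $C/2$.
Indeed, for uniform $U$, use pairs $(U,1-U)$ and, if $C$ is odd, one triple $(U,U',\frac32-U-U')$ with $U'=(U+\frac12)\bmod1$.
Let $\rho=\max\{2,C/2\}$ and $\tau_j=U_j/\rho$, so that $\tau_j\le1/2$ and $\sum_j\tau_j\le1$.

On coordinate $i$, predict the class with $u_i(j)>1/2$ if there is one.
Otherwise predict any class with $u_i(j)\ge\tau_j$, which exists as $\sum_j\tau_j\le1$.
Let $e=e^{j,0}(u,y)$.
A false positive for class $j$ at $i$ has $e_i=u_i(j)\ge\tau_j$.
A false negative has $e_i=1-u_i(j)\ge1/2\ge\tau_j$.
The expected cost of class $j$ is therefore at most
\[
\E f_{j,y}(\{e\ge\tau_j\})=\rho\int_0^{1/\rho}f_{j,y}(\{e\ge t\})\,dt\le\rho F_{j,y}(e).
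\]

\medskip\noindent\textbf{Lower bound of $2$, without $\bot$.}
Use $f^{\text{0-1}}$ for class $1$ and zero for the other classes, with $p$ uniform on $\{1,2\}^k$ and each $u_i$ uniform on $\{1,2\}$.
The surrogate risk is $1/2$, while every prediction has risk $1-2^{-k}$.

\medskip\noindent\textbf{Lower bound of $C/2$, with or without $\bot$.}
Index the coordinates by $x\in\Delta_{[C]}^D$, and let $u_x=x$.
Let $y^j$ be the label with all entries equal to the cyclic successor of $j$, and let $p$ be uniform on $y^1,\dots,y^C$.
Define $w(0)=2$ and $w(t)=(2/C-t)_+$ for $t>0$.
Set $f_{j,y^j}(S)=C\max_{x\in S}w(x_j)$, with $\max\emptyset=0$, and set all other polymatroids to zero.
Then
\[
\Lf(u;p)\le C\int_0^1(2/C-t)_+\,dt=2/C .
\]

Given a prediction $r$, let $a_j$ be the least $x_j$ among points with $r_x=j$.
Let $a'_j\le a_j$ be the least $x_j$ among points with $r_x\in\{j,\bot\}$.
Empty minima are taken to be $1$.
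Then $\lf(r;p)=\frac12\sum_j(w(a_j)+w(a'_j))$, which is at least $1$ if some $a'_j=0$.

Otherwise all $a_j$ and $a'_j$ are positive multiples of $1/D$.
For each $j$ we must have $a'_j+\sum_{l\ne j}a_l\le1+C/D$.
If not, some grid point would satisfy $x_j<a'_j$ and $x_l<a_l$ for all $l\ne j$, leaving no possible value for $r_x$.
Averaging over $j$, and using $a'_j\le a_j$ and $C\ge2$,
\[
\frac12\sum_j(a_j+a'_j)\le\frac1C\sum_ja'_j+\Bigl(1-\frac1C\Bigr)\sum_ja_j\le1+\frac CD .
\]
Thus $\lf(r;p)\ge2-(1+C/D)=1-C/D$ for every $r$.
Letting $D\to\infty$ gives $\rho^*\ge C/2$.
\end{proof}

By Theorem~\ref{thm:main}, the Lov\'asz--Softmax loss with the link above is optimal for one-vs-all losses among all convex surrogates of dimension $\exp(k^{o(1)})$.
Moreover, for $C\ge3$, convex surrogates of such dimension cannot be consistent for the candidate abstain target of \citet{ffn} for all polymatroids.
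This answers their question negatively for that target and general polymatroids.
It does not settle the special case of the Jaccard loss.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Omitted proof from \S\ref{sec:upper}}

\begin{proof}[Proof of Proposition~\ref{prop:efficient}]
Let $D=\lceil|A|/\epsilon\rceil$ and $Z=\Delta_A^D\times B$.
Let $\rho_D$ be the least $\rho\ge1$ for which some random map $\varphi:\Delta_A^D\to A$ satisfies
\begin{equation}\label{eq:lp}
\E_\varphi F\Bigl(\bigl(c_j(\varphi(x),b)\bigr)_{(x,b)\in Z}\Bigr)
\le\rho\int_0^1F\Bigl(\bigl(\Pr\nolimits_{a\sim x}[c_j(a,b)>t]\bigr)_{(x,b)\in Z}\Bigr)\,dt
\end{equation}
for all $j$ and all polymatroids $f$ on $Z$.
Both sides are linear in $f$, and polymatroids form a finitely generated cone.
Thus $\rho_D$ is the value of a finite linear program in $\rho$ and the law of $\varphi$.

We first construct the link.
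Every $x\in\Delta_A$ has a grid point $\hat x\in\Delta_A^D$ with $\hat x\le(1+\epsilon)x$.
Indeed, the integers $\lfloor(1+\epsilon)Dx(a)\rfloor$ sum to at least $D$, and can be decreased until they sum to $D$.
Draw $\varphi$ from an optimal solution and predict $r_i=\varphi(\hat u_i)$.
Apply eq.~\eqref{eq:lp} to the polymatroid $S\mapsto f_{j,y}(\{i\mid(\hat u_i,y_i)\in S\})$ and sum over $j$.
This gives
\[
\E\,\lf(r,y)\le\rho_D\Lf(\hat u,y)\le(1+\epsilon)\rho_D\Lf(u,y).
\]
In particular, $\rho^*\le(1+\epsilon)\rho_D$.

It remains to show $\rho_D\le\rho^*$.
Take coordinates $(x,l)\in\Delta_A^D\times[N]$ with $u_{(x,l)}=x$.
Draw $r\sim\psi(u)$ from Proposition~\ref{prop:link}, and let $\varphi(x)$ be a most frequent value among $r_{(x,1)},\dots,r_{(x,N)}$.
The law of $\varphi$ does not depend on any polymatroid.

Fix $j$ and a polymatroid $f$ on $Z$.
Define the polymatroids
\[
f_{j,y}(S)=f(\{(x,y_{(x,l)})\mid(x,l)\in S\}),
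\]
and let $f_{j',y}=0$ for $j'\ne j$.
For each $y$, the value $\Lf(u,y)$ is at most the integral in eq.~\eqref{eq:lp}.

Now draw $y$ uniformly and independently of $r$.
Given $r$, with probability at least $1-|Z|(1-1/|B|)^{N/|A|}$, every $(x,b)\in Z$ has an $l$ with $r_{(x,l)}=\varphi(x)$ and $y_{(x,l)}=b$.
On that event, $\lf(r,y)\ge F((c_j(\varphi(x),b))_{(x,b)\in Z})$.
By eq.~\eqref{eq:dom}, the map $\varphi$ satisfies eq.~\eqref{eq:lp} with $\rho=(1+o(1))\rho^*$ as $N\to\infty$, uniformly in $j$ and $f$.
Hence $\rho_D\le\rho^*$.
\end{proof}

\subsection{Omitted proof from \S\ref{sec:lower}}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
The second claim is Theorem~\ref{thm:main}(ii) with $\rho=1$.

Suppose $\rho^*=1$, and identify the affine hull of $U=(\Delta_A)^k$ with $\reals^{(|A|-1)k}$.
Each $e^{j,t}(\cdot,y)$ is affine.
Replacing it by its positive part in eq.~\eqref{eq:L} extends $\Lf$ to a nonnegative polyhedral loss on this space.
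Let $\beta$ be a common $\ell_1$ Lipschitz constant of the extended functions, and let $Px\in U$ be an $\ell_1$-nearest point to $x$.
Define
\[
\tilde L(x,y)=\Lf(x,y)+\beta\,\|x-Px\|_1 .
\]
This loss is polyhedral, agrees with $\Lf$ on $U$, and satisfies $\tilde L(x,y)\ge\Lf(Px,y)$.

Link $x$ to a most probable prediction $r$ under $\psi(Px)$, where $\psi$ is the link of Proposition~\ref{prop:link}.
The probability of $r$ is at least $|A|^{-k}$.
Writing $\ell=\lf$, eqs.~\eqref{eq:relax} and~\eqref{eq:dom} give
\[
|A|^{-k}\bigl(\ell(r;p)-\ell^*(p)\bigr)\le\ell(\psi(Px);p)-\ell^*(p)\le\tilde L(x;p)-\inf_{x'}\tilde L(x';p).
\]
Calibration follows.
\end{proof}

\end{document}
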